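# Cutting traces to prove finite axiomatizability for truncation-closed regular temporal logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear temporal logic on finite traces (LTLf) has a finite complete axiomatization. We study its extensions by finitely many future connectives given by regular languages. We prove that such a logic has a finite complete Hilbert system, in its own language, whenever it is *closed under truncation*, meaning that it can evaluate each connective as if time ended at the next occurrence of a given formula. This covers every extension by finitely many LDLf modalities. The proof does not compute a bound on the length of the axioms. The theorem extends to possibly infinite traces when the closure holds there too and each connective takes the limit of its values on finite prefixes. Without truncation the theorem fails: LTLf with the connective "every run of $p$ between two failures of $p$ has even length" has no finite, sound and complete system of schematic axioms and rules.

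## 1. Introduction

Temporal logics on finite traces specify plans, processes and the histories of network packets. Their common core, LTLf, expresses only star-free properties [5], so it is often extended with connectives that count or that match regular expressions. Each extension needs a proof theory.

Campbell and Greenberg [4] prove LTLf complete by injecting the formula $\Diamond\mathsf{end}$ into a proof for infinite traces. They expect the method to carry over to other temporal logics once suitable axioms are known, and they leave open how to find those axioms. Does an extension of LTLf have a finite axiomatization at all? When it does, is finiteness of time just one more axiom?

The obstacle is hidden state. Unfolding an until by one step works because its truth value is the whole state of the automaton that evaluates it. Now take a connective that announces, just before each run of $p$, whether the run has even length. Inside a run, no formula gives the parity of what remains. So there is nothing to unfold the connective into, and no evident induction invariant. One could add a connective for every state, but that changes the logic.

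We show that hidden state is harmless when the logic can inject an end of time into the middle of a trace. The logic can then cut a trace into blocks and measure each block in a finite monoid. Finitely many axioms force any number of these measurements to agree with a single real trace.

Our results are as follows.

- Every extension of LTLf by finitely many regular future connectives that is closed under truncation is finitely axiomatizable (Section 4, Theorem 14).
- If the connectives converge on infinite traces and the closure holds there too, one finite system is complete for possibly infinite traces. Adding $\Diamond\mathsf{end}$ makes it complete for finite ones (Section 5, Theorem 18).
- Some regular extensions of LTLf have no finite system of schematic axioms and rules. For connectives that constrain the lengths of all runs of a formula, we determine exactly when this happens (Section 6, Theorem 20 and Corollary 21).

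## 2. Related work

Lichtenstein, Pnueli and Zuck [13] axiomatized LTL over possibly infinite traces. Pucella [14] simplified their system and showed that one further axiom specializes it to finite or to infinite traces. Roşu [15] and Campbell and Greenberg [4] give other proofs for LTLf. We use Pucella's theorem as a black box.

Complete systems are known for several logics that express all regular properties: extended temporal logic [18], dynamic linear time temporal logic [10], the linear time $\mu$-calculus [11], and monadic second-order logic on finite words [9]. Their proofs use a supply of operators, fixpoints or quantifiers to describe automaton states. A proof of a formula from a given fragment may therefore leave the fragment.

Closest to our aim is the theorem of Santocanale and Venema [16], who finitely axiomatize each extension of modal logic by finitely many flat fixpoint connectives, in its own language. They work over all Kripke frames, and each of their connectives satisfies an unfolding equation by definition. Ours need not satisfy one. Regular temporal connectives have also been studied for expressiveness [2] and complexity [8], and operators that truncate a trace were studied by Eisner et al. [6]. Non-finite axiomatizability is known for temporal logics with a second dimension, such as dynamic topological logic [7]. We know of no earlier example among regular extensions of LTLf, and of no earlier general positive result for them.

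Two ideas come from algebra. The induction in Lemma 13 follows the pattern of proofs of the Krohn–Rhodes theorem [12] and of Wilke's translation of counter-free automata into LTL [17]. Lemma 10 adapts the argument by which Aichinger, Mayr and McKenzie [1] show that clones with a Mal'cev operation are finitely related.

### 2.1. Applications

A specification language built from LTLf and a fixed finite library of LDLf path expressions [5] satisfies the hypotheses of both positive theorems. Its valid formulae therefore have proofs that mention only the library. Reversing traces gives our finite-trace results for pure past logics as well. That is the setting of Temporal NetKAT [3], whose completeness proof rests on completeness of its temporal logic.

## 3. Modeling regular connectives

A *trace* is a finite, non-empty sequence of valuations, with positions $1,\dots,n$ from left to right. Infinite traces appear only in Section 5. We write $\mathbb B$ for the two truth values.

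**Definition 1 (Regular logics).** A *regular connective* $C$ of arity $h$ is given by a regular language $K_C\subseteq(\mathbb B^h)^+$. The formula $C(\phi_1,\dots,\phi_h)$ holds at $i$ when the truth values of its arguments on $[i,n]$ spell a word of $K_C$. LTLf has the regular connectives $\bot$, $\Rightarrow$, strong next $\circ$ and weak until $\mathcal W$. A *regular logic* is LTLf with finitely many further regular connectives. A formula is *valid* when it holds at every position of every trace.

As in [4], we abbreviate $\bullet\phi=\neg{\circ}\neg\phi$, $\mathsf{end}=\neg{\circ}\top$, $\Box\phi=\phi\mathrel{\mathcal W}\bot$ and $\Diamond\phi=\neg\Box\neg\phi$. For any formula $\psi$, the words that satisfy $\psi$ at their first position form a regular language $K_\psi$, since the semantics is definable in monadic second-order logic.

**Definition 2 (Truncation).** The *truncation* $C^{\restriction}(\bar p,q)$ holds at $i$ when the values of $\bar p$ on $[i,j]$ spell a word of $K_C$. Here $j$ is the first position from $i$ on where $q$ holds, or $n$ if there is none. A regular logic is *closed under truncation* if the truncation of each of its connectives is equivalent to one of its formulae.

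In such a logic every formula $\psi$ has a truncation $\psi^{\restriction}$, obtained by truncating each connective. We give four examples.

1. LTLf is closed under truncation. The truncations of $\circ p$ and $p\mathrel{\mathcal W}p'$ are $\neg q\wedge\circ p$ and $p\mathrel{\mathcal W}(p'\vee(p\wedge q))$.
2. Fix a path expression $\rho$ of LDLf, and make each of its propositional steps and tests an argument place. Then $\langle\rho\rangle\phi$ is a regular connective, which we call an *LDLf modality*. To truncate it, conjoin $\neg q$ to every step.
3. Adding all the connectives $C^{\restriction}$ to a regular logic closes it under truncation, because truncating at $q$ and then at $q'$ is truncating at $q\vee q'$.
4. An *enclosed run* of $p$ is a non-empty interval where $p$ holds, immediately preceded and followed by positions where it fails. Let $K\subseteq\mathbb N$ be ultimately periodic. The connective $\mathsf{Run}_K(p)$ holds unless an enclosed run of $p$ with length outside $K$ starts at the next position. Its truncation is $\mathsf{Run}_K(p)\vee\neg(\neg q\wedge\circ(\neg q\mathrel{\mathcal W}\neg p))$.

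The last example exhibits hidden state. On the traces $p^\ell(\neg p)$, the value at position 1 of any formula of LTLf $+\ \mathsf{Run}_K$ is eventually constant in $\ell$, by induction on the formula. Thus no formula defines the parity of the current run, even when $K$ is the set of even numbers.

**Definition 3 (Finite axiomatizability).** A *rule* $\alpha_1,\dots,\alpha_h/\beta$ allows us to derive $\theta\beta$ from $\theta\alpha_1,\dots,\theta\alpha_h$, for any substitution $\theta$. An *axiom* is a rule with no premises. A logic is *finitely axiomatizable* if some finite set of rules in its language derives exactly its valid formulae.

Rules are purely schematic: they carry no side conditions, such as freshness of a variable.

## 4. Truncation-closed logics on finite traces

Fix a regular logic $L$ closed under truncation. The axioms of the system $\mathbf H_N$ are the valid formulae of $L$ of length at most $N$. Up to renaming of variables there are finitely many. The other rules are modus ponens and

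$$
\frac{\phi}{\bullet\phi}\ (\text{NextStep})\qquad
\frac{\phi\Rightarrow\psi\quad\ \phi\Rightarrow\bullet\phi}{\phi\Rightarrow\Box\psi}\ (\text{Induction})\qquad
\frac{\bullet\phi}{\phi}\ (\text{NextDrop}).
$$

We use the following known result, restated for our primitives: finitely many valid axioms, with modus ponens, NextStep and Induction, derive all valid LTLf formulae. This holds both for finite traces and for possibly infinite ones [14, Theorem 1]. We take $N$ large enough to include these axioms. The rule $\phi/\Box\phi$ is then derivable, by Induction with invariant $\top$.

### 4.1. Soundness

**Theorem 4 (Soundness).** *Every formula derivable in $\mathbf H_N$ is valid.*

*Proof.* Validity is closed under substitution, and only NextDrop is not standard. If $\phi$ fails at position $i$ of a trace, prepend any valuation. Then $\bullet\phi$ fails at position $i$ of the new trace. ∎

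### 4.2. Consequences of truncation

We now construct some formulae of $L$ and list the laws about them that determine $N$. All reasoning in this subsection is semantic.

For each non-empty finite set $Z$ fix a surjection $\mathbb B^h\to Z$. A *$Z$-stream* is an $h$-tuple of formulae. A stream $x$ has a value $x(i)\in Z$ at each position and spells a word $x[I]$ on each interval. For a formula $q$, a *$q$-block* is an interval that starts where $q$ holds and stops just before the next such position, or at the end of the trace if there is none.

Let $\rho$ be the largest arity in $L$ and let $\Sigma=\mathbb B^{\rho+1}$. Fix a finite set $\Psi$ of formulae in $p_0,\dots,p_\rho$ that contains $\neg p_0$ and, for every connective $C$ of $L$ including those of LTLf, the formula

$$\mathsf{Cor}_C=\Box\big(p_0\Leftrightarrow C(p_1,\dots,p_h)\big).$$

Identify two words $w,w'$ when $uwv\in K_\psi\iff uw'v\in K_\psi$ for all $\psi\in\Psi$ and $u,v\in\Sigma^*$. The quotient is a finite monoid $S$, with a surjective morphism $\eta:\Sigma^*\to S$.

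It is convenient to write definitions with a *previous* operator: $\ominus\phi$ holds at $i$ when $i>1$ and $\phi$ holds at $i-1$. We can remove it at the price of a shift.

**Lemma 5 (Looking back).** *Let $\chi$ be built from the connectives of $L$ and $\ominus$, and let $\delta$ be at least its $\ominus$-depth. There is a formula $\chi^\delta$ of $L$ that holds at $i-\delta$ iff $\chi$ holds at $i$, for all positions $i>\delta$. If $\chi$ uses only LTLf and $\ominus$, then $\chi^\delta$ is in LTLf.*

*Proof.* Put $p^\delta=\circ^\delta p$, $(\ominus\chi)^\delta=\chi^{\delta-1}$ and $C(\bar\chi)^\delta=C^{\restriction}(\bar\chi^\delta,\circ^\delta\mathsf{end})$. The claim follows by induction on $\chi$. In the last case, the truncation reads $\bar\chi^\delta$ on $[i-\delta,n-\delta]$, which is $\bar\chi$ on $[i,n]$. ∎

An *operator* is a stream of $L$ whose variables stand for other streams and formulae. It *reports* a quantity attached to blocks, with *lag* $\delta$, if its value at $i-\delta$ is that quantity whenever the block starts at $i>\delta$. By Lemma 5, to obtain an operator it suffices to define the quantity at the start of the block, using $\ominus$.

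**Lemma 6 (Block values).** *For each constant $c\ge0$, the element $\eta(x[i+c,j])$ is definable, using $\ominus$, at the start of every $q$-block $[i,j]$. In particular, some operator $\mathsf{Val}(x,q)$ reports $\eta(x[I])$ for every $q$-block $I$.*

*Proof.* Choose $D\ge c$ such that any two elements of $S$ are separated by some $\psi\in\Psi$ and contexts $u,v$ of length at most $D$. Blocks of length at most $2D$ can be read directly with $\circ$.

In a longer block, let $w=x[i+D,j-D]$. Given $u$ and $v$, form $x'$ by overwriting the $|u|$ positions before $w$ with $u$ and the $|v|$ positions after $w$ with $v$, in each such block. Let $q'$ hold at position $j-D+|v|$ of each such block. Both depend only on a bounded neighborhood, so they are definable with $\circ$ and $\ominus$.

Now $\psi^{\restriction}(x',q')$ holds at $i+D-|u|$ iff $uwv\in K_\psi$. These finitely many tests determine $\eta(w)$. It remains to multiply by boundedly many letters at the two ends of the block, which LTLf can read. ∎

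Next we want to multiply group elements that are attached to blocks. We can only do so by feeding words to $\mathsf{Val}$, and these words must have the same lengths as the blocks.

For non-empty $P\subseteq S$, say that $s\in S$ *permutes* $P$ if $sP=P$, and write $\pi_P(s)$ for the permutation $\xi\mapsto s\xi$. These permutations form a group $G_P$. A word $w$ *induces* $g$ if $\eta(w)$ permutes $P$ and $\pi_P(\eta(w))=g$. For each $\gamma\in G_P$ fix a word $u_\gamma$ that induces it.

**Lemma 7 (Rewriting a prefix).** *There is $E\ge1$, at least as large as every $|u_\gamma|$, with the following property for all $P$. Suppose that $w=w'w''$ induces $g_0\in G_P$, that $|w'|=2E$, and that $g_0$ and $g$ are induced by two words of equal length. Then for every $\gamma\in G_P$ there is a word $v$ of length $2E-|u_\gamma|$ such that $vw''u_\gamma$ induces $g$.*

*Proof.* Consider the graph on the functions $P\to S$ with an edge from $f$ to $\eta(\alpha)f$ for each letter $\alpha$. Words, read from right to left, label walks. Since $G_P$ is a group, it lies in the strongly connected component of the inclusion $\iota$. If that component has no edges, the claim is vacuous. Otherwise let $d$ be its period. All walks between two given vertices of the component have the same length modulo $d$. For large $E$, every length at least $E$ in that residue class occurs.

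By hypothesis, walks from $\iota$ to $g$ have length congruent to $|w|$. The word $w''u_\gamma$ leads from $\iota$ to a vertex $f$ of the component, because $w'$ leads from $f$ into $G_P$. Walks from $f$ to $g$ therefore have length congruent to $|w|-|w''u_\gamma|=2E-|u_\gamma|$, which is at least $E$. ∎

A *sort* is a pair $\sigma=(P,t)$ with $t\in S$. The group $G_P$ acts by precomposition on the set of maps $\xi\mapsto t\gamma(\xi)$, for $\gamma\in G_P$. Let $U_\sigma$ be the kernel of this action. It is a normal subgroup, and $\pi U_\sigma=\pi'U_\sigma$ iff $t\gamma(\pi(\xi))=t\gamma(\pi'(\xi))$ for all $\gamma\in G_P$ and $\xi\in P$.

**Definition 8 (Ready blocks).** A triple $(\ell,s,g)$ is *$P$-feasible* if $s$ permutes $P$ and there are words $w,\tilde w$ of equal length such that $\min(|w|,2E)=\min(\ell,2E)$, $\eta(w)=s$, and $\tilde w$ induces $g$.

Let $x$ be a $\Sigma$-stream and $g$ a $G_P$-stream, and write $g(I)$ for the value of $g$ at the start of $I$. An $r$-block $J$ is *$(P,t)$-ready for $(x,g,q)$* if:

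- $J$ is a concatenation $I_0I_1\cdots I_l$ of $q$-blocks, with $l\ge0$;
- $\eta(x[I_0])=t$; and
- $(|I_i|,\eta(x[I_i]),g(I_i))$ is $P$-feasible for $1\le i\le l$.

**Lemma 9 (Products).** *For each sort $\sigma$, some operator $\mathsf{Prod}_\sigma(x,g,q,r)$ reports the coset $g(I_1)\cdots g(I_l)\,U_\sigma$ for every $\sigma$-ready $r$-block.*

*Proof.* Fix $\gamma\in G_P$. We define a $\Sigma$-stream $y$ on each $q$-block $I$.

- If $|I|<2E$, let $y[I]$ be a word of length $|I|$ that induces $g(I)$.
- Otherwise write $x[I]=w'w''$ with $|w'|=2E$. Let $y[I]=vw''u_\gamma$, where $|v|=2E-|u_\gamma|$ and $v$ is chosen so that $y[I]$ induces $g(I)$.

When no suitable word exists, we use a fixed word of the required length in its place. The choice of $v$ need depend only on $g(I)$ and $\eta(w'')$, which Lemma 6 defines at the start of $I$. The rest of $y[I]$ is a bounded shift of $x$ followed by a fixed word. So $y$ is definable using $\ominus$.

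Let $J$ be ready. By feasibility and Lemma 7, suitable words exist on $I_1,\dots,I_l$. Hence $z=y[I_1\cdots I_l]$ induces $\pi=g(I_1)\cdots g(I_l)$.

Apply Lemma 6 to $y$ and $r$. If $|I_0|<2E$, taking $c=|I_0|$ gives $\eta(z)$. Otherwise write $x[I_0]=w'w''$ as above. Taking $c=2E-|u_\gamma|$ gives $\eta(w''u_\gamma z)$, which we multiply on the left by $\eta(w')$. In either case we can define $t\,\eta(u_\gamma)\,\eta(z)$ at the start of $J$, and so the map $\xi\mapsto t\gamma(\pi(\xi))$. As $\gamma$ varies, these maps determine $\pi U_\sigma$. ∎

An axiom can compare only boundedly many products. The next lemma shows that this is enough. Let $U$ be a normal subgroup of a finite group $G$, and let $A_1,\dots,A_n\subseteq G$ be non-empty. A *word function* $A_1\times\dots\times A_n\to G/U$ has the form $\bar g\mapsto g_{i_1}\cdots g_{i_h}U$, with $h\ge0$. A function is *$k$-local* if, on every set of at most $k$ points, it agrees with some word function.

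**Lemma 10 (Local word functions).** *There is $k$, depending only on $G$ and $U$, such that every $k$-local function is a word function.*

*Proof.* On a given domain, the word functions and the $k$-local functions each form a group under pointwise multiplication. Order $G$ linearly and tuples lexicographically. A string $\mathbf s=(A_1,g_1)\cdots(A_n,g_n)$ with $g_i\in A_i$ describes a domain and a point $\bar g$ in it. Let $W(\mathbf s)$ be the set of values $f(\bar g)$, where $f$ ranges over word functions that are trivial at all smaller points. Define $W_k(\mathbf s)\supseteq W(\mathbf s)$ in the same way from $k$-local functions.

Write $\mathbf s\preceq\mathbf s'$ if $\mathbf s'$ arises from $\mathbf s$ by inserting letters, each somewhere after an occurrence of the same letter. On strings over a finite alphabet this is a well partial order [1, Lemma 3.2].

For a single insertion, duplicating the relevant coordinate maps the domain of $\mathbf s$ into that of $\mathbf s'$. This map is strictly increasing and takes the first point to the second. Composing with it preserves word functions and $k$-local functions. So $\mathbf s\preceq\mathbf s'$ implies $W(\mathbf s')\subseteq W(\mathbf s)$ and $W_k(\mathbf s')\subseteq W_k(\mathbf s)$.

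For each $b\in G/U$, the set $\{\mathbf s: b\notin W(\mathbf s)\}$ has finitely many minimal elements. Let $n_0$ bound all their lengths, and put $k=|G|^{n_0}$. Then $W_k=W$ on strings of length at most $n_0$. If $b\notin W(\mathbf s)$, take a minimal $\mathbf s_0\preceq\mathbf s$ with $b\notin W(\mathbf s_0)$. Since $W_k(\mathbf s)\subseteq W_k(\mathbf s_0)=W(\mathbf s_0)$, we get $b\notin W_k(\mathbf s)$. Thus $W_k=W$ on all strings.

Finally, let $f$ be $k$-local and non-trivial, and let $\bar g$ be its least non-trivial point. Some word function $w$ agrees with $f$ up to and including $\bar g$. Then $w^{-1}f$ is $k$-local and trivial on a longer initial segment. Repeating this writes $f$ as a product of word functions. ∎

From now on, $G=\prod_{(P,t)}G_P$ and $U=\prod_\sigma U_\sigma$, with one factor for each sort, and $k$ is given by Lemma 10. Let $\Delta$ be the lag of $\mathsf{Val}$. Write $\mathrm{val}(x,q,I)$ for the report of $\mathsf{Val}(x,q)$ on $I$, and read "ready" with these reports in place of the elements $\eta(x[I])$. The following laws hold on every trace, for all blocks that start after some constant position.

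- **(L1)** If $\{i\}$ is a $q$-block, then $\mathrm{val}(x,q,\{i\})=\eta(x(i))$.
- **(L2)** Let $h\in\{0,\Delta\}$. If $I$ is a $q$-block, $I-h$ is a $q'$-block and $x'[I-h]=x[I]$, then $\mathrm{val}(x',q',I-h)=\mathrm{val}(x,q,I)$.
- **(L3)** If an $r$-block is a concatenation of at most $|S|+1$ $q$-blocks, then its value is the product of theirs.
- **(L4)** If $\psi\in\Psi$ and $\psi(x)$ holds at the start of the last $r$-block $J$, then $\mathrm{val}(x,r,J)\in\eta(K_\psi)$.
- **(L5)** If $s=\mathrm{val}(x,q,I)$ and $s'=\mathrm{val}(x',q,I)$ both permute $P$, then $(|I|,s,\pi_P(s'))$ is $P$-feasible.
- **(L6)** Let $J=I_0\cdots I_l$ be $(P,t)$-ready for $(x,g,q)$. Suppose $\mathrm{val}(x',q,I_0)=t$ and $\pi_P(\mathrm{val}(x',q,I_i))=g(I_i)$ for $i\ge1$. Then $\mathrm{val}(x',r,J)\,\xi=t\,\pi(\xi)$ for every $\xi\in P$ and every $\pi$ in the coset reported by $\mathsf{Prod}_{(P,t)}(x,g,q,r)$.
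- **(L7)** Let $h$ be at most $k$ times the number of sorts. If $J=I_0\cdots I_l$ is $\sigma_j$-ready for $(x_j,g_j,q)$ for $j=1,\dots,h$, then the tuple of the $h$ reported cosets lies in the group generated by the tuples $(g_j(I_i)U_{\sigma_j})_j$ for $1\le i\le l$.

Each follows directly from Lemmas 6 and 9. Each can be stated at the start of the block in LTLf with $\ominus$, treating the streams, the operators and $\psi(x)$ as variables. For (L7) we say, for every subgroup, that it contains the reported tuple if it contains all the generators.

Apply Lemma 5 to these statements with a common large $\delta$, and guard each result with the premise $\circ^\delta\top$. We obtain finitely many valid formulae, depending only on $L$ and $\Psi$. We take $N$ to be at least their length.

### 4.3. Completeness

The proof has two steps. Completeness of LTLf reduces the problem to traces in which the new connectives may take wrong values, subject to finitely many axiom instances. We then use the laws to assemble a real trace from the positions of such a trace.

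**Definition 11 (Pseudo-traces).** Regard each formula whose main connective is not in LTLf as a new propositional variable. A *pseudo-trace* is a trace over the old and new variables. It evaluates every formula of $L$ by the semantics of LTLf. It *satisfies* a set $\Gamma$ if every member of $\Gamma$ holds at every position.

**Lemma 12 (Pseudo-traces suffice).** *Let $\Gamma$ be a finite set of axiom instances. If $\phi$ holds at position 1 of every pseudo-trace that satisfies $\Gamma$, then $\phi$ is derivable.*

*Proof.* Suffixes of pseudo-traces are pseudo-traces, so $\Box\bigwedge\Gamma\Rightarrow\phi$ is a valid LTLf formula over the enlarged set of variables. Derive it and substitute back. Its premise is derivable from the axioms. ∎

A statement about the blocks of given streams and formulae holds *provably* if there are a finite set $\Gamma$ of axiom instances and a number $\delta$ such that it is true in every pseudo-trace satisfying $\Gamma$, for all blocks starting after $\delta$. Every instance of (L1)–(L7) holds provably, because the LTLf case of Lemma 5 applies to pseudo-traces. So does every consequence of finitely many instances.

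For a tuple $\mathbf x=(x_1,\dots,x_m)$ of $\Sigma$-streams, values are taken coordinatewise in $S^m$. For $X\subseteq S^m$, let $\langle X\rangle$ be the subsemigroup it generates. For a subsemigroup $T$, let $T^1=T\cup\{1\}$.

Call a non-empty set $X$ *basic* if $aT^1=T$ for all $a\in X$, where $T=\langle X\rangle$. A basic set is either a singleton or satisfies $aT=T$ for all $a\in T$. Indeed, for distinct $a,b\in X$ we have $b\in aT$ and $a\in bT\subseteq aT$. So $aT=T$ for all generators, and hence for all their products.

The next lemma is the core of the proof. In it $m$ is arbitrary, although $N$ is fixed.

**Lemma 13 (Values are generated).** *Let $\mathbf x$, $q$, $r$ and $X\subseteq S^m$ be given, and let $T=\langle X\rangle$. The following holds provably. If an $r$-block $J$ is a concatenation $I_0\cdots I_l$ of $q$-blocks, and $\mathrm{val}(\mathbf x,q,I_i)\in X$ for $1\le i\le l$, then*

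$$\mathrm{val}(\mathbf x,r,J)\in\mathrm{val}(\mathbf x,q,I_0)\,T^1.$$

*Proof.* We use lexicographic induction on $(|T|,|X|)$, for all $\mathbf x,q,r$ at once. If $X$ is empty, then $l=0$ and (L2) applies.

Otherwise we first *shift*: replace $\mathbf x,q,r$ by $\bullet^\Delta\mathbf x,\bullet^\Delta q,\bullet^\Delta r$. Each block $I$ under consideration becomes the block $I-\Delta$, with the same value by (L2). This includes a last block, because $\bullet^\Delta q$ and $\bullet^\Delta r$ hold after position $n-\Delta$. The original reports now appear at the starts of the shifted blocks. So we may assume that a stream $\mathsf{now}$ gives the value of each $I_i$ at its start. Let $t$ be the value of $I_0$.

*Case 1: $aT^1\ne T$ for some $a\in X$.* Put $q'=r\vee(q\wedge\mathsf{now}=a)$. Then $J$ is a concatenation $J_0\cdots J_h$ of $q'$-blocks. The first $q$-block of $J_0$ is $I_0$, and the first $q$-block of every other $J_i$ has value $a$. All remaining $q$-blocks have values in $X\setminus\{a\}$.

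By the induction hypothesis for $q$, $q'$ and $X\setminus\{a\}$, the value of $J_0$ is in $tT^1$ and the other values are in $aT^1$. The set $aT^1$ is a proper subsemigroup of $T$. The induction hypothesis for $q'$, $r$ and $aT^1$ puts the value of $J$ in $tT^1$.

*Case 2: $X$ is basic.* Let $c=|S|$. Let $P_j$ be the set of $j$th coordinates of products of at least $c$ elements of $X$. For $a\in X$, the element $a_j$ permutes $P_j$. If $aT=T$ throughout, this is because $P_j$ is the projection of $T$. If $X=\{a\}$, it is because the powers of $a_j$ are periodic from the $c$th on.

If $l<c$, apply (L3). Otherwise let $r'$ hold where $r$ does, and also at each $q$-position followed by fewer than $c$ further $q$-positions in its $r$-block. Then $J'=I_0\cdots I_{l-c}$ is an $r'$-block. By (L2) and (L3),

$$\mathrm{val}(\mathbf x,r,J)=\mathrm{val}(\mathbf x,r',J')\,\xi$$

for some $\xi\in T$ with $\xi_j\in P_j$ for all $j$.

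There are finitely many possibilities for $t$, so we may treat each separately. Give coordinate $j$ the sort $\sigma_j=(P_j,t_j)$. For every sort $\sigma$ that occurs, choose one stream $x_\sigma$ among the $x_j$ of that sort, and put

$$A_{\sigma,a}=\{\pi_{P_j}(a_j):\sigma_j=\sigma\}\qquad(a\in X).$$

For $g\in\prod_{a\in X}A_{\sigma,a}$, let $\hat g$ be a stream that has value $g_a$ wherever $\mathsf{now}=a$. By (L5), $J'$ is $\sigma$-ready for $(x_\sigma,\hat g,q)$. Let $f_\sigma(g)$ be the report of $\mathsf{Prod}_\sigma(x_\sigma,\hat g,q,r')$ on $J'$. For sorts that do not occur, let $A_{\sigma,a}=\{1\}$ and let $f_\sigma$ be trivial.

Put $A_a=\prod_\sigma A_{\sigma,a}\subseteq G$. The maps $f_\sigma$ combine into a function $f:\prod_{a\in X}A_a\to G/U$. By (L7), $f$ is $k$-local, since every element of a finite group is a product of its generators. By Lemma 10, $f$ is the word function of a single sequence $a^1,\dots,a^h$ in $X$.

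For each $j$, apply (L6) with $x'=x_j$ and $g_a=\pi_{P_j}(a_j)$. It gives

$$\mathrm{val}(x_j,r',J')\,\xi_j=t_j\,a^1_j\cdots a^h_j\,\xi_j .$$

The sequence does not depend on $j$. Hence $\mathrm{val}(\mathbf x,r,J)=t\,a^1\cdots a^h\,\xi\in tT^1$.

Both cases use finitely many instances of the laws and of the induction hypothesis, chosen independently of the pseudo-trace. ∎

**Theorem 14 (Completeness).** *Let $L$ be a regular logic closed under truncation. For some $N$, the system $\mathbf H_N$ derives exactly the valid formulae of $L$. In particular, $L$ is finitely axiomatizable.*

*Proof.* Let $\phi$ be valid. For each subformula $\chi=C(\chi_1,\dots,\chi_h)$ of $\phi$, form the $\Sigma$-stream

$$x_\chi=(\chi,\chi_1,\dots,\chi_h,\bot,\dots,\bot).$$

Let $\mathbf x$ be the tuple of these streams, and put $r=\neg\phi$. Choose $\Gamma$ and $\delta$ that suffice for (L1), (L4) and Lemma 13, with these streams, $q=\top$ and every $X$. We show that $\bullet^\delta\phi$ holds at position 1 of every pseudo-trace satisfying $\Gamma$. Lemma 12 and NextDrop then derive $\phi$.

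Suppose instead that $\phi$ fails at $\delta+1$, and let $J$ be the last $r$-block. It starts after $\delta$. By (L1) and Lemma 13, there are positions $i_1,\dots,i_l$, with $l\ge1$ and not necessarily in order, such that

$$\mathrm{val}(x_\chi,r,J)=\eta\big(x_\chi(i_1)\cdots x_\chi(i_l)\big)\quad\text{for all }\chi .$$

The formula $\mathsf{Cor}_C(x_\chi)$ is $\Box(\chi\Leftrightarrow\chi)$, which holds in every pseudo-trace. By (L4), the word $x_\chi(i_1)\cdots x_\chi(i_l)$ therefore satisfies $\mathsf{Cor}_C$ in the real semantics. For $\chi=\phi$ it also satisfies $\neg p_0$.

Form a real trace from the valuations at $i_1,\dots,i_l$. By induction on $\chi$, each subformula $\chi$ holds at position $j$ of this trace iff it holds at $i_j$ in the pseudo-trace. So $\phi$ fails at position 1, contradicting validity. ∎

## 5. Possibly infinite traces

We now ask when finiteness of time is a separate axiom.

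**Definition 15 (Convergence).** A regular connective $C$ is *convergent* if, for every infinite word, membership of its finite prefixes in $K_C$ is eventually constant. This eventual value is the value of $C$ on the infinite word.

The connectives of LTLf are convergent, and the definition gives them their usual meaning. The same is true of LDLf modalities, since a match in a prefix persists in every extension. On an infinite trace where $q$ never holds again, $C^{\restriction}$ reads the whole suffix. The truncations in Examples 1 and 2 remain correct.

In this section $L$ has convergent connectives, and each $C^{\restriction}$ is equivalent to a formula of $L$ on all traces, finite or infinite. The system $\mathbf H_N^\infty$ has the same rules as $\mathbf H_N$, with axioms required to be valid on all traces. The lemmas of Section 4 keep their proofs when every block mentioned is required to be finite. In particular, (L4) now speaks only of finite traces.

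We enlarge $\Psi$ so that $\eta$ controls infinite words too. Let $\mathcal A_C$ be the minimal automaton of $K_C$, reading from left to right. For each state $z$ there is a formula $\mathsf{st}_z$ saying, on finite traces, that the arguments from now to the end lead $\mathcal A_C$ to $z$.

To see this, choose $D$ such that words of length at most $D$ separate all states. Suffixes of length at most $D$ are read directly. For longer ones, overwrite the positions after $n-D$ with a separating word, truncate at its end, and evaluate $C$. These tests give the state after position $n-D$, and LTLf can read the last $D$ letters.

Add to $\Psi$ all the formulae $C(p_1,\dots,p_h)$, $\Diamond(p_0\wedge\mathsf{st}_z)$ and $\Diamond(\neg p_0\wedge\mathsf{st}_z)$.

**Lemma 16 (Infinite products).** *Let $\psi$ be $\neg p_0$ or some $\mathsf{Cor}_C$. If $u_i,v_i$ are non-empty and $\eta(u_i)=\eta(v_i)$ for all $i$, then $u_0u_1\cdots$ satisfies $\psi$ iff $v_0v_1\cdots$ does.*

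*Proof.* The case of $\neg p_0$ is immediate. Suppose $u_0u_1\cdots$ satisfies $\mathsf{Cor}_C$, and take a position in $v_i$. By the choice of $\Psi$, some position in $u_i$ has the same value of $p_0$ and leads $\mathcal A_C$ to the same state at the end of the factor. Words with equal images act identically on $\mathcal A_C$, so the two runs agree at the ends of all later factors. By convergence, $C$ has the same value at both positions. Hence $p_0$ is correct at the position in $v_i$. ∎

This gives one more law, and we increase $N$ to include it.

- **(L8)** Let $\psi$ be as in Lemma 16. Let $Y\subseteq\eta(\Sigma^+)$ be a singleton, or satisfy $a\langle Y\rangle=\langle Y\rangle$ for all $a\in\langle Y\rangle$. Suppose $\psi(x)$ holds at the start of an $r$-block $I_0$ followed by infinitely many $r$-blocks, all with values in $Y$. Then $uv^\omega$ satisfies $\psi$ for all non-empty $u,v$ with $\eta(u)=\mathrm{val}(x,r,I_0)$ and $\eta(v)\in Y$.

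The conclusion is a condition on one element of $S$, so the law is expressible. For a singleton, its validity is Lemma 16.

In the other case, let the later values be $a_1,a_2,\dots$ and let $a=\eta(v)$. Solve successively in $\langle Y\rangle$ the equations $ac_1=a_1$, $c_id_i=a$ and $d_ic_{i+1}=a_{i+1}$. Represent these elements by non-empty words. The infinite product $a\,c_1d_1c_2d_2\cdots$ can be bracketed as $a_1a_2\cdots$ or as $aa\cdots$, so two uses of Lemma 16 give the law.

It remains to define a cut to which (L8) applies.

**Lemma 17 (Basic cuts).** *Given $\mathbf x$, $q$ and $X$, there are a finite set $\Gamma$ of axiom instances and a finite set of pairs $(h,q^*)$ with the following property. Suppose that, in an infinite pseudo-trace satisfying $\Gamma$, $q$ holds infinitely often and all but finitely many $q$-blocks have their $\mathbf x$-value in $X$. Then, for one of the pairs, $q^*$ holds infinitely often and implies $\bullet^hq$, and all but finitely many $q^*$-blocks have their $\bullet^h\mathbf x$-value in one basic set $Y\subseteq\langle X\rangle$.*

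*Proof.* We use the induction of Lemma 13. The claim is vacuous for empty $X$. If $X$ is basic, take $(0,q)$. Otherwise choose $a\in X$ with $aT^1\ne T=\langle X\rangle$, and shift by $\Delta$ as in that proof.

If only finitely many blocks have value $a$, use the induction hypothesis for $X\setminus\{a\}$. If infinitely many do, put $q'=q\wedge\mathsf{now}=a$. By Lemma 13, all but finitely many $q'$-blocks have values in $aT^1$, and we use the induction hypothesis for $q'$ and $aT^1$. Collect the axiom instances and pairs from both cases, adding $\Delta$ to each $h$. ∎

**Theorem 18 (Injecting finiteness).** *Let $L$ be a regular logic with convergent connectives that is closed under truncation over finite and infinite traces together. For some $N$, the system $\mathbf H_N^\infty$ is sound and complete for possibly infinite traces. Adding the axiom $\Diamond\mathsf{end}$ makes it sound and complete for finite traces. Adding $\neg\mathsf{end}$ instead does so for infinite traces.*

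*Proof.* Soundness is as in Theorem 4. Let $\phi$ be valid on all traces, and define $\mathbf x$ as in Theorem 14. The argument below uses only finitely many formulae over all its cases. We take $\Gamma$ to contain the instances they need, and $\delta$ large enough to exceed their starting bounds after all shifts.

Suppose $\phi$ fails at $\delta+1$ in a pseudo-trace satisfying $\Gamma$. If the pseudo-trace is finite, the proof of Theorem 14 gives a contradiction. So let it be infinite.

Let $T$ be generated by the tuples $\eta(\mathbf x(i))$ that occur, and put $q=\neg\phi\vee\Box\phi$. This formula holds infinitely often. By (L1) and Lemma 13, all but finitely many $q$-blocks have values in $T$. Lemma 17 gives $h$, $q^*$ and a basic set $Y\subseteq T$. Shifting once more, and increasing $h$ accordingly, we may assume that a stream $\mathsf{now}$ gives the values of the $q^*$-blocks at their starts. Put

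$$\phi'=\bullet^h\phi,\qquad \mathsf{late}=q^*\wedge\Box(q^*\Rightarrow\mathsf{now}\in Y),$$
$$r=(\neg\phi'\wedge\circ\Box\phi')\ \vee\ \big(\mathsf{late}\wedge(\Box\phi'\vee\Box\Diamond\neg\phi')\big).$$

If $\phi'$ fails finitely often, let $I_0$ be the $r$-block starting at its last failure. Otherwise $q^*$ implies $\neg\phi'$, and we let $I_0$ be any $r$-block starting after $\delta$. In both cases $\phi'$ fails at the start of $I_0$, which is at least $\delta+1-h$. Infinitely many $r$-blocks follow, and by (L2) all have $\bullet^h\mathbf x$-values in $Y$.

The value of $I_0$ lies in $T$, by (L1) and Lemma 13. Choose non-empty sequences $u$ and $v$ of positions whose letters multiply to this value and to an element of $Y$, respectively. Each projection of $Y$ meets the hypothesis of (L8). Thus along $uv^\omega$ every stream $x_\chi$ spells a word satisfying its $\mathsf{Cor}_C$, and $x_\phi$ spells one satisfying $\neg p_0$. As in Theorem 14, the valuations along $uv^\omega$ form a real trace that refutes $\phi$, a contradiction. Lemma 12 and NextDrop derive $\phi$.

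Finally, if $\phi$ is valid on finite traces, then $\Diamond\mathsf{end}\Rightarrow\phi$ is valid on all traces. If $\phi$ is valid on infinite traces, then $\Box\neg\mathsf{end}\Rightarrow\phi$ is. The last two claims follow. ∎

## 6. Logics without finite axiomatizations

We return to finite traces. Let $\mathsf{All}_K(p)$ be a primitive connective with the meaning of $\Box\mathsf{Run}_K(p)$. It checks the length of every later enclosed run. Reading from the end of the trace, however, it reveals nothing after the first failed check.

Fix $\kappa\ge1$ and the least $d\ge1$ such that membership in $K$ is periodic with period $d$ from $\kappa$ on. Then $d=1$ iff $K$ is finite or cofinite. An automaton reading from right to left evaluates $\mathsf{All}_K(p)$ by keeping its truth value and a *counter*. The counter is $\infty$ while $p$ has never failed. After that it is the length of the current run of $p$, where lengths at least $\kappa$ are identified modulo $d$.

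Assume $d>1$. Let $\bar K\subseteq\mathbb Z/d$ be the set of residues of large members of $K$. By minimality of $d$, no non-zero translation preserves $\bar K$. Let $R=\{s:0\le s<d,\ -s\in\bar K\}$, and let $\lambda\ge\kappa+d$ be a multiple of $d$.

For $n\ge3$, let $\mathsf{Shape}$ be an LTLf formula in $v_0,\dots,v_n$ that says the following.

- The trace consists of at least $n+3$ *segments*, numbered $1,2,\dots$ from the right, each of length at least $\lambda$.
- In segment $t$, the only true $v_j$ has $j=t\bmod(n+1)$.
- Segment 2 has length $\lambda+1$, and the leftmost $n+1$ segments have length $\lambda$.

Put $\nu_{j,s}=\neg v_j\wedge\bullet\neg v_j\wedge\dots\wedge\bullet^s\neg v_j$ and

$$\phi_n=\neg\Big(\mathsf{Shape}\wedge\bigwedge_{j\le n,\ s\in R}\mathsf{All}_K(\nu_{j,s})\Big).$$

We call the formulae $\mathsf{All}_K(\nu_{j,s})$ the *tests*, and write $m_t$ for the total length of segments $1,\dots,t$.

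**Lemma 19 (The formulae are valid).** *Each $\phi_n$ is valid.*

*Proof.* Suppose $\mathsf{Shape}$ holds, with $z$ segments. The enclosed runs of the formulae $\neg v_j$ have lengths $\ell=m_{t+n}-m_t$, for $1\le t\le z-n-1$. Those of $\nu_{j,s}$ are shorter by $s$. The tests therefore say that $\ell+\bar K\subseteq\bar K$ for each such $\ell$, that is, $\ell\equiv0\pmod d$.

So if the tests hold, the sequence $m_1,\dots,m_{z-1}$ has period $n$ modulo $d$. Its last $n$ terms are congruent, and hence all its terms are. But $m_2-m_1\equiv1$. ∎

Say that a regular logic has *period* $e\ge1$ if, for some $c$, each connective is evaluated by a right-to-left deterministic automaton in which the transition map $\tau$ of every word satisfies $\tau^{c+e}=\tau^c$. Every regular logic has some period, and LTLf has period 1.

**Theorem 20 (No finite axiomatization).** *Let $L$ be a regular logic of period $e$. Let $K$ be ultimately periodic, with least period $d>1$ coprime to $e$. Then $L+\mathsf{All}_K$ is not finitely axiomatizable.*

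The tests make every $n$th segment boundary differ from the others modulo $d$. A single rule sees too few counters to notice when this difference disappears.

*Proof.* Suppose a finite set of rules is sound and complete. Let $k$ bound the number of $\mathsf{All}_K$-subformulae in any one rule. Choose $n>k+2$ coprime to $e$. Take a derivation of $\phi_n$, let $\Phi$ be the set of subformulae of its lines, and let $H$ bound their height.

*Step 1: a backward trace.* Put $M=e^H$ and $b=cHM$. Choose a positive multiple $\mu$ of $M$ with $\mu\equiv1\pmod d$, and a multiple $B$ of $dM$ with $B\ge\mu+\lambda+b+M$. Consider infinitely many segments extending to the left, labeled as in $\mathsf{Shape}$, with $m_1=\lambda$, $m_2=2\lambda+1$ and, for $t\ge3$,

$$m_t=\begin{cases}tB+\mu&\text{if }t\equiv2\pmod n,\\ tB&\text{otherwise.}\end{cases}$$

All other variables are false. Each position begins a finite trace, so every formula has a value there. The tests hold everywhere, since $m_{t+n}\equiv m_t\pmod d$ for all $t\ge1$. From segment 4 on, lengths are multiples of $M$ and at least $b+M$.

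*Step 2: periodicity.* The *offset* of a position is its distance from the right end of its segment. Call a sequence *$(b',M')$-tame* if, for all large $t$, its value at offset $o$ of segment $t$ depends only on $t$ modulo $(n+1)M'$ and on $o$, where offsets at least $b'$ are identified modulo $M'$.

Variables are $(0,1)$-tame. So are the truth values of $\mathsf{All}_K$-formulae, which change at most once.

Suppose the arguments of a connective of $L$ are $(b',M')$-tame, where $eM'$ divides $M$ and $b'+cM'\le b$. Since $\tau^{c+e}=\tau^c$, the transition map obtained by reading offsets $0,\dots,o$ is $(b'+cM',eM')$-tame. The map for a whole segment depends only on $t$ modulo $(n+1)M'$. The state on entering segment $t$ therefore has eventual period $(n+1)M'e$. So the state of the connective is $(b'+cM',eM')$-tame.

By induction on height, all truth values in $\Phi$ and all states of its $L$-connectives are $(b,M)$-tame.

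*Step 3: default counters.* A *checkpoint* is a sufficiently large multiple $T$ of $(n+1)M$, identified with the leftmost position of segment $T$. Checkpoints occur in every residue class modulo $n$. By Step 2, they all have the same truth values and the same states of $L$-connectives.

We claim that the counter of each $\mathsf{All}_K(\psi)\in\Phi$ takes one *default* value at all checkpoints, except those congruent to 2 and those in at most one further class modulo $n$.

If $\psi$ never fails, the counter is $\infty$. If it fails, but only finitely often, the current run has length $m_T$ minus a constant, and the claim follows.

Otherwise, by tameness, the nearest failure lies in segment $T-j$ for a fixed $j$. If that segment has a failure at an offset of at least $b$, the nearest one is at a fixed distance from its left end. If not, the nearest one has a fixed offset. Either way, the run has length $m_T-m_{T-j'}$ plus a constant, for a fixed $j'$. This is $j'B$ plus that constant unless $T$ or $T-j'$ is congruent to 2 modulo $n$. The claim is proved.

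*Step 4: a false continuation.* Start the automata for $\Phi$ with the common checkpoint states and truth values, and with *every* counter at its default. Run them leftward by their ordinary transitions. First feed them $n+1$ segments of length $\lambda$, labeled $v_1,\dots,v_n,v_0$. Then feed them the all-false valuation forever. Call the resulting sequence of values the *continuation*.

After these $n+1$ segments, $\mathsf{Shape}$ is true, because it contains no $\mathsf{All}_K$ and is evaluated as on a real trace. The tests start true. The default counter for $\nu_{0,s}$ is 0, and for $\nu_{j,s}$ with $j\ne0$ it is the class of $(n+1-j)B-s$. Every run completed during these segments thus has a recorded length that is at least $\kappa$ and congruent to $-s$ modulo $d$. The tests stay true, and $\phi_n$ is false at this point.

*Step 5: every line holds throughout the continuation.* We use induction on the derivation. Let $\theta\beta$ follow from earlier lines $\theta\alpha_i$ by a rule, possibly with no premises. Since $n>k+1$, there is a checkpoint $T$ at which the instances of all the rule's $\mathsf{All}_K$-subformulae have their default counters. Form a *hybrid* sequence from the real values on segments $1,\dots,T$, extended to the left by the continuation.

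In the hybrid, each variable and each $\mathsf{All}_K$-formula of $\Phi$ is eventually constant. Its values, as a function of the distance to the end, are therefore defined by a Boolean combination of formulae $\circ^i\top$. Obtain a variable-free substitution $\theta'$ from $\theta$ by putting these combinations in place of the maximal $\mathsf{All}_K$-subformulae and the remaining variables of each $\theta p$.

For every subformula $\chi$ of the rule, the real values of $\theta'\chi$ are the hybrid values of $\theta\chi$. This follows by induction, first inside each $\theta p$ and then on $\chi$. The automata of $L$-connectives cross the junction in their true states by Step 2. The automata of the rule's $\mathsf{All}_K$-subformulae do so by the choice of $T$.

Each $\theta\alpha_i$ holds throughout the hybrid: on the real part because it is valid, and on the continuation by the induction hypothesis. So each $\theta'\alpha_i$ is valid, and hence derivable. Then $\theta'\beta$ is derivable, and hence valid. Thus $\theta\beta$ holds throughout the continuation.

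The last line is $\phi_n$, so Step 5 contradicts Step 4. ∎

**Corollary 21 (Run lengths).** *Let $K$ be ultimately periodic.*

1. *LTLf $+\ \mathsf{Run}_K$ is finitely axiomatizable.*
2. *LTLf $+\ \mathsf{All}_K$ is finitely axiomatizable iff $K$ is finite or cofinite.*

*Moreover, every regular logic has a regular extension that is finitely axiomatizable, and one that is not.*

*Proof.* Part 1 is Example 4 with Theorem 14. If $K$ is finite or cofinite, $\mathsf{All}_K$ is definable in LTLf, so Theorem 14 applies again. Otherwise use Theorem 20 with $e=1$. For the last statement, use Example 3, and Theorem 20 with $K$ the multiples of a prime that does not divide $e$. ∎

## 7. Discussion

We have shown that finitely many axioms suffice for every regular logic closed under truncation, even when the states of its automata are undefinable. Under the hypotheses of Theorem 18, finite time is then a single additional axiom. This supports Campbell and Greenberg's expectation for a class that includes all finite libraries of LDLf modalities.

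Suitable axioms do not always exist, however. By Corollary 21, adding connectives can destroy and restore finite axiomatizability indefinitely. Even restricting a connective to occur under $\Box$ can destroy it.

Several questions remain. The constant $k$ of Lemma 10 comes from a well partial order, and we have no algorithm for it; Aichinger, Mayr and McKenzie note the same gap in their setting [1]. We therefore prove that some $\mathbf H_N$ is complete without computing $N$. We do not know whether NextDrop can be omitted. Finally, we have proved only that closure under truncation is sufficient. An exact description of the finitely axiomatizable regular logics is open.
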